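# Learning Everything That Sparse Samples Determine

Claude

*Autonomous unpublished manuscript*

## Abstract

When each coin in a population is tossed only $K$ times, many mixtures of coins explain the data equally well. Known algorithms for arbitrary mixtures return one explanation, and their guarantees stop at transportation distance about $1/K$. We ask whether the set of *all* explanations can be learnt, to any accuracy $W$.

For coins it can. Below the $1/K$ barrier the sample complexity is $(\Theta(1)/(KW))^{4\lfloor K/2\rfloor}$, with absolute constants, and the set of maximum likelihood mixtures attains it. For dice with three faces no finite sample size suffices, even when the explanation is promised to be unique. Merely verifying one fixed, uniquely determined mixture of such dice can take $W^{-2^{\Omega(K)}}$ samples, against $O(W^{-4})$ for any mixture of coins. For each fixed number $n\ge3$ of faces, we show that the worst exponent of $1/W$ is $2^{\tilde\Theta(K^{n-2})}$.

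## 1 Introduction

**Problem statement.** A *die* is a point $p$ of the simplex $\Delta_n$ of distributions on $n$ faces. A *coin* is a die with two faces, and we identify it with its probability $x\in[0,1]$ of heads. A *mixture* is a probability measure $\theta$ on $\Delta_n$, written $\vartheta$ for coins. In the model of Rabani, Schulman and Swamy [15], the learner sees $m$ dice drawn independently from $\theta$, each rolled $K$ times. The number $K$ is called the *aperture*.

Let $\mathsf{freq}(\theta)$ be the distribution of the face counts of one sampled die. Knowing it is the same as knowing the integrals of all polynomials of degree at most $K$. Unlimited data therefore determine exactly the *fiber*
$$[\theta]=\{\theta':\ \mathsf{freq}(\theta')=\mathsf{freq}(\theta)\}.$$
We call $\theta$ *identifiable* if $[\theta]=\{\theta\}$. Our question is how many samples it takes to learn the fiber.

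Earlier algorithms handle the ambiguity in one of two ways. Some assume that the mixture has $k$ spikes and that $K\ge 2k-1$ [15, 16, 14, 22, 10, 9]. Others allow any mixture and accept an error as large as the largest fiber, which for coins has diameter $\Theta(1/K)$ [15, 14, 19, 20]. A similar floor appears for smooth mixing densities [13]. Neither kind of guarantee says that the output, on an arbitrary source, approaches a valid explanation at a uniform rate. Neither describes the other explanations.

**Motivation.** An analyst with a survey of many people, and few answers from each, may want the range of values of some population average that the survey leaves open. A good estimate of the fiber gives this range for all Lipschitz averages at once.

In econometrics the fiber is called the identified set. The general theory of estimating such sets [4] obtains rates by *assuming* an inequality between lack of fit and distance from the set. For sparse samples we determine when such an inequality holds, and with what exponent.

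The question is also suggested by Lemma 2.8 of [15], which states that preimages under the moment map move in a Lipschitz manner in the Hausdorff metric. Its proof corrects a measure by adding a signed polynomial density, which need not preserve nonnegativity. We will see that for probability measures no Lipschitz bound holds once $K\ge2$. (The learning guarantee derived from that lemma stands, and [14] proves a stronger one.)

**Performance measures.** We write $\mathrm{Tran}$ for the transportation distance between mixtures, with total variation as the distance between dice. For a set $S$ of mixtures, $\mathrm{Tran}(\theta,S)$ is the distance from $\theta$ to $S$. Sets are compared in the Hausdorff metric
$$\mathrm{Haus}(S,S')=\max\Big\{\sup_{\theta\in S}\mathrm{Tran}(\theta,S'),\ \sup_{\theta'\in S'}\mathrm{Tran}(\theta',S)\Big\}.$$
Statistics are compared by
$$\delta(\theta,\theta')=\|\mathsf{freq}(\theta)-\mathsf{freq}(\theta')\|_1,\qquad h(\theta,\theta')=\big\|\sqrt{\mathsf{freq}(\theta)}-\sqrt{\mathsf{freq}(\theta')}\big\|_2 .$$
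Both are unchanged if counts are replaced by sequences of rolls, and $h^2\le\delta\le2h$. The laws of the two $m$-samples are within total variation $\sqrt m\,h$. Hence telling $\theta$ from $\theta'$ with success probability $0.9$ on each requires
$$m\ge 0.64/h^2. \tag{1}$$

**Our results.** We first determine how fast the fiber of a coin mixture moves with its statistics.

**Theorem 1.1.** *If two coin mixtures have $\delta=\delta(\vartheta,\vartheta')\le e^{-K}$, then*
$$\mathrm{Haus}([\vartheta],[\vartheta'])\le 20\,\delta^{1/K}/K .$$
*For every $K\ge1$ and $0<\delta\le e^{-K}$, some pair at distance $\delta$ has $\mathrm{Haus}([\vartheta],[\vartheta'])\ge\delta^{1/K}/(2K)$.*

The closest earlier result is a moment comparison of Wu and Yang [22]. If $\vartheta$ has $k$ spikes and the first $2k$ moments of $\vartheta$ and $\vartheta'$ differ by at most $\xi$, they show that $\mathrm{Tran}(\vartheta,\vartheta')=O(k\,\xi^{1/(2k)})$. In that case $[\vartheta]$ is a single point. Theorem 1.1 removes the assumption on $\vartheta$. Since $\delta\le3^K\xi$, it also replaces their factor $k$ by $1/k$ when $\xi\le(3e)^{-2k}$.

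Theorem 1.1 suggests a sample size proportional to $W^{-2K}$. This is correct only for even $K$.

**Theorem 1.2.** *Let $K\ge2$, $k=\lfloor K/2\rfloor$ and $0<W\le1/(9K)$. Given $m\ge(200/(KW))^{4k}$ coins from any mixture $\vartheta$, the set $S$ of maximum likelihood mixtures satisfies $\mathrm{Haus}(S,[\vartheta])\le W$ with probability at least $0.9$. Every algorithm with this guarantee needs $m\ge(1/(9KW))^{4k}$.*

The maximum likelihood mixture is known to be non-unique in general [21]. The theorem says that its non-uniqueness reproduces the true ambiguity at the optimal rate.

A third face changes the answer completely.

**Theorem 1.3.** *For every $K\ge2$ and $\epsilon>0$ there are identifiable mixtures $\theta,\theta'$ of three-faced dice with $\delta(\theta,\theta')\le\epsilon$ and $\mathrm{Tran}(\theta,\theta')\ge\frac1{K+1}-\epsilon$. Thus for $W<\frac1{2K+2}$, no finite sample size guarantees accuracy $W$ with probability $0.9$, even on identifiable mixtures.*

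Since there is no uniform rate, we fix the mixture. Let $m_\theta(W)$ be the least sample size of a test that, with probability at least $0.9$, accepts the source $\theta$ and rejects any source $\theta'$ with $\mathrm{Tran}(\theta',[\theta])\ge W$. This is the cost of verifying a correct guess of the fiber.

**Theorem 1.4.** *As $W\to0$, with constants depending on $\theta$, $n$ and $K$:*

*(a) Every coin mixture has $m_\vartheta(W)=O(W^{-4})$.*

*(b) For $n\ge3$ and $K\ge2$, every mixture has $m_\theta(W)=O(W^{-2E})$, where $E=(12K)^{2nK^{n-2}}$.*

*(c) Suppose that $n\ge3$ and $\ell=\lfloor K/(8(n-2))\rfloor\ge1$. Some identifiable mixture with finitely many spikes has $m_\theta(W)=\Omega(W^{-2^{r+1}})$, where $r\ge\ell^{\,n-2}/2^{n-3}$.*

Part (a) is a form of the familiar $m^{-1/4}$ rate [3, 22], included for comparison. For fixed $n$, parts (b) and (c) place the logarithm of the worst exponent between $\Omega(K^{n-2})$ and $O(K^{n-2}\log K)$. We do not know whether the factor $\log K$ is needed. Exponentially bad error bounds are known for specially designed semidefinite systems [18]. Part (c) shows that they already occur for the ordinary moments of measures on a triangle.

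**Organization.** Section 2 treats coins and Section 3 treats dice. Each opens with an outline of the argument. The appendices contain the proofs of three auxiliary lemmas.

## 2 The Coins Problem

A fiber is convex, so we study it through its support function
$$U_g(\vartheta)=\max_{\nu\in[\vartheta]}\int g\,d\nu .$$
By duality, $U_g(\vartheta)$ is the least integral of a polynomial of degree at most $K$ that lies above $g$. The coefficients of this polynomial measure sensitivity to noise, and they might blow up near the boundary of the moment space. We show that for smooth $g$ they can always be kept bounded. We then smooth a Lipschitz $g$ at a suitable scale. Bounding integrals by polynomials that touch $g$ goes back to Chebyshev, Markov and Stieltjes (see [11]).

Our lower bounds use two standard facts.

*Finite differences.* Give the point $a+is$ the weight $2^{1-d}\binom di$, for $0\le i\le d$. The points with even $i$ form one mixture, and those with odd $i$ form another. We call these the *difference pair* of order $d$ and step $s$. Their transportation distance is at least $s$. Their integrals of a polynomial $q$ differ by
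$$\pm\,2^{1-d}s^d\,q^{(d)}(\xi)\quad\text{for some }\xi\in[a,a+ds]. \tag{2}$$

*Index.* The *index* of a finitely supported measure on $[0,1]$ counts $2$ for each interior spike and $1$ for each spike at an endpoint. Its *index polynomial* is the product of $(x-a)^2$ over the interior spikes $a$, and of $x$ or $1-x$ for spikes at $0$ or $1$. A nonnegative measure of index at most $K$ is determined by its moments of orders $0,\dots,K$. Indeed, the index polynomial confines the support, and interpolation gives the weights.

### 2.1 Proof of Theorem 1.1: stability of the fiber

We write $g[z_0,\dots,z_j]$ for divided differences, with repeated nodes allowed. They satisfy $|g[z_0,\dots,z_j]|\le\|g^{(j)}\|_\infty/j!$.

**Lemma 2.1.** *Let $g$ be analytic near $[0,1]$, and let $\vartheta$ be a mixture. There is a polynomial $Q$ of degree at most $K$ such that $Q\ge g$ on $[0,1]$, $\int Q\,d\vartheta=U_g(\vartheta)$, and $Q-g$ has at least $K+1$ zeros in $[0,1]$, counted with multiplicity.*

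*Proof.* Let $\mathcal Q$ be the set of polynomials of degree at most $K$ that lie above $g$ on $[0,1]$. Moment duality [11] states that $U_g(\vartheta)=\inf_{Q\in\mathcal Q}\int Q\,d\vartheta$.

Suppose that $Q\in\mathcal Q$ and that $Q-g$ has at most $K$ zeros. Let $\omega$ be the monic polynomial with exactly those zeros and multiplicities. Then $(Q-g)/\omega$ is continuous and nowhere zero, so $Q-g\ge\eta|\omega|$ for some $\eta>0$. Thus $Q\pm\eta\omega\in\mathcal Q$, and $Q$ is not an extreme point.

Every extreme point of $\mathcal Q$ therefore interpolates $g$ at some nodes $z_0,\dots,z_K\in[0,1]$:
$$Q(x)=\sum_{j=0}^K g[z_0,\dots,z_j]\prod_{i<j}(x-z_i). \tag{3}$$
In particular, the extreme points form a bounded set.

The set $\mathcal Q$ is closed and convex and contains no line. Hence it is the sum of its recession cone and the convex hull of its extreme points [17, Theorem 18.5]. The recession cone consists of nonnegative polynomials, so the infimum is attained. The minimizers form a closed face of $\mathcal Q$ with no line, and such a face contains an extreme point of $\mathcal Q$. ∎

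**Proposition 2.2.** *For every $g\in C^K[0,1]$ and all mixtures $\vartheta,\vartheta'$,*
$$|U_g(\vartheta')-U_g(\vartheta)|\le\delta(\vartheta,\vartheta')\sum_{j=1}^K\frac{\|g^{(j)}\|_\infty}{j!}.$$

*Proof.* By approximation we may take $g$ analytic. Let $Q$ be given by Lemma 2.1. Then
$$U_g(\vartheta')-U_g(\vartheta)\le\int Q\,d(\vartheta'-\vartheta).$$
Let $X_0,\dots,X_{K-1}\in\{0,1\}$ be the tosses of one coin, and put $T_j=\prod_{i<j}(X_i-z_i)$. For a coin of bias $x$, the mean of $T_j$ is $\prod_{i<j}(x-z_i)$. As $|T_j|\le1$, term $j\ge1$ of (3) contributes at most $\delta\|g^{(j)}\|_\infty/j!$. The constant term contributes nothing. Now exchange $\vartheta$ and $\vartheta'$. ∎

**Remark.** The sharp bounds on any smooth population average are thus Lipschitz on the whole moment space, and can be estimated at the uniform rate $m^{-1/2}$. For $g=x^{K+1}$, it was known that these bounds are continuous, are smooth in the interior, and can fail to be directionally differentiable on the boundary [6, 5].

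Call $g$ *$B$-smooth* if it is entire and $|g^{(j)}|\le B^{j-1}$ on $\mathbb R$ for all $j\ge1$. Its divided differences of order $j\ge1$ are then bounded by $A_j=B^{j-1}/j!$. For $B=Kt$ with $t\ge1$, and any $d\ge1$,
$$B\sum_{j=1}^dA_j\le t^de^K. \tag{4}$$
The next lemma is proved in Appendix A.

**Lemma 2.3.** *For every $B>0$,*
$$\mathrm{Haus}([\vartheta],[\vartheta'])\le \frac{2\pi}B+\sup_{g\ B\text{-smooth}}|U_g(\vartheta')-U_g(\vartheta)|.$$

For the upper bound of Theorem 1.1 we may assume $\delta>0$. Take $t=1/(e\delta^{1/K})\ge1$. Lemma 2.3, Proposition 2.2 and (4) give
$$\mathrm{Haus}([\vartheta],[\vartheta'])\le\frac{2\pi+\delta t^Ke^K}{Kt}=(2\pi+1)e\,\frac{\delta^{1/K}}K\le20\,\frac{\delta^{1/K}}K .$$

For the lower bound, put $s=(\delta/(2\cdot K!))^{1/K}$, so that $\delta^{1/K}/(2K)\le s\le1/K$. Take the difference pair of order $K$ on the points $0,s,\dots,Ks$. By (2), their probabilities of $i$ heads differ by $2^{1-K}s^KK!\binom Ki$. Summing over $i$, their statistics are at distance exactly $\delta$. The member of the pair that omits the point $Ks$ has index $K$, so its fiber is a single point. The Hausdorff distance is therefore at least $s$. ∎

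### 2.2 Proof of Theorem 1.2: learning the fiber

The last example lies near $x=0$, where tosses have small variance. For odd $K$ this is forced. A polynomial of odd degree that stays above $g$ can have a very large leading coefficient only if it touches $g$ close to an endpoint. The small variance there compensates for the large coefficient.

**Proposition 2.4.** *Let $K\ge2$ and $k=\lfloor K/2\rfloor$. If $h=h(\vartheta,\vartheta')\le e^{-K}$, then $\mathrm{Haus}([\vartheta],[\vartheta'])\le60\,h^{1/(2k)}/K$.*

*Proof.* We claim that every $B$-smooth $g$ satisfies
$$U_g(\vartheta')-U_g(\vartheta)\le6h\sum_{j=1}^{2k}A_j+h^2A_K. \tag{5}$$
For even $K$ this follows from Proposition 2.2 and $\delta\le2h$.

Let $K$ be odd, so that $K\ge3$. Take $Q$ from Lemma 2.1, and let $c$ be its coefficient of $x^K$. After reflecting $x\mapsto1-x$ if necessary, $c\ge0$. Choose the nodes in (3) so that $z_0$ is the largest zero of $Q-g$ in $[0,1]$. Then $c=g[z_0,\dots,z_K]\le A_K$.

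We first show that $c\le g[z_0,\dots,z_{K-1},0]$, with the nodes in decreasing order. If $z_K=0$, this is an equality. Otherwise, the interpolation remainder at $0$ gives
$$0\ge g(0)-Q(0)=g[z_0,\dots,z_K,0]\prod_{i=0}^K(-z_i).$$
The product is positive because $K+1$ is even. Hence
$$c-g[z_0,\dots,z_{K-1},0]=z_K\,g[z_0,\dots,z_K,0]\le0 .$$
Multiplying by $z_0$, we obtain
$$z_0c\le g[z_0,\dots,z_{K-1}]-g[z_1,\dots,z_{K-1},0]\le2A_{K-1}. \tag{6}$$

Next we bound the second moment of $T_K$. A measure $\nu\in[\vartheta]$ attaining $U_g(\vartheta)$ has $\int(Q-g)\,d\nu=0$, so it is supported in $[0,z_0]$. For $x,z\in[0,z_0]$, a toss $X$ of bias $x$ satisfies
$$\mathrm E(X-z)^2=x(1-z)^2+(1-x)z^2\le z_0 .$$
(The expression is convex in each variable, so it suffices to check the four corners.) The tosses have the same law under $\nu$ and $\vartheta$. Thus $\mathrm E_\vartheta T_K^2\le z_0^K\le z_0^2$.

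Let $f,f'$ be the laws of the toss sequence under $\vartheta,\vartheta'$. By Cauchy–Schwarz,
$$\sum T_K(f'-f)=\sum T_K(\sqrt{f'}-\sqrt f)^2+2\sum T_K\sqrt f\,(\sqrt{f'}-\sqrt f)\le h^2+2hz_0 .$$
By (6), the last term of (3) contributes at most $h^2A_K+4hA_{K-1}$ to $\int Q\,d(\vartheta'-\vartheta)$. The other terms contribute at most $2h\sum_{j=1}^{K-1}A_j$. This proves (5).

We may assume $h>0$. Choose $t\ge1$ with $ht^{2k}e^K=1$, and set $B=Kt$. Since $K\le4k$, we have $h^2t^Ke^K\le1$. Lemma 2.3, (4), and (5) applied in both directions bound the Hausdorff distance by
$$\frac{2\pi+7}{Kt}\le(2\pi+7)e^{3/2}\,\frac{h^{1/(2k)}}K\le60\,\frac{h^{1/(2k)}}K .\qquad\blacksquare$$

We now prove the upper bound of Theorem 1.2. Let $\tilde f$ be the empirical distribution of the number of heads. The divergence $\mathrm{KL}(\tilde f\,\|\,\mathsf{freq}(\vartheta))$ is at most the corresponding $\chi^2$ divergence, whose mean is at most $K/m$. With probability at least $0.9$ it is therefore at most $10K/m$.

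A maximum likelihood mixture $\hat\vartheta$ minimizes $\mathrm{KL}(\tilde f\,\|\,\mathsf{freq}(\cdot))$, and $h^2\le\mathrm{KL}$. On the above event, every such $\hat\vartheta$ satisfies
$$h(\hat\vartheta,\vartheta)\le\sqrt{40K/m}\le(KW/60)^{2k}\le e^{-K}.$$
The middle inequality uses $(10/3)^{4k}\ge40K$. Proposition 2.4 gives $\mathrm{Haus}([\hat\vartheta],[\vartheta])\le W$. The set $S$ is a nonempty union of such fibers $[\hat\vartheta]$, so it obeys the same bound.

For the lower bound, take the difference pair of order $2k$ and step $s=3W$ centered at $1/2$. Its points lie in $[1/3,2/3]$. One member has $k$ spikes and is identifiable, so the fibers are at Hausdorff distance at least $3W$. A learner must therefore tell the two apart.

The probability that a coin of bias $x$ produces a given toss sequence is a product of $K$ factors, each $x$ or $1-x$. On $[1/3,2/3]$ it is at least $3^{-K}$, and its derivative of order $2k$ is bounded by $K!\le K^{2k}$. By (2),
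$$h^2\le2^K\cdot\frac{\big(2^{1-2k}(Ks)^{2k}\big)^2}{4\cdot3^{-K}}\le(6KW)^{4k},$$
where we used $K\le3k$. Now (1) gives $m\ge(9KW)^{-4k}$. ∎

**Remark.** A single fiber $[\hat\vartheta]$ already meets the guarantee. The output can thus be stored as the $K+1$ numbers $\mathsf{freq}(\hat\vartheta)$, which solve a convex program.

## 3 The Dice Problem

A nonnegative polynomial with integral zero confines a mixture to its zero set. For coins that set is finite. For dice it can contain curves, and this has two consequences. First, an arbitrarily small displacement of one spike can make a mixture identifiable. Second, confinement can proceed in stages, with each polynomial nonnegative only on the set left by the previous ones. We will build a mixture that needs many stages, each of which takes a square root of the error.

### 3.1 Proof of Theorem 1.3: no uniform rate

Write a die as $(x,y,1-x-y)$. On the edge $y=0$, place the difference pair of order $K+1$ on the points $i/(K+1)$. By (2) the two mixtures have identical statistics, and their distance is at least $1/(K+1)$. Each has index $K+1$ and at least one interior spike. It suffices to make each identifiable by an arbitrarily small displacement.

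Let $K\ge3$. Move one interior spike from $(a,0)$ to $(a,\eta)$. The cubic $y\big((x-a)^2+(y-\eta)^2\big)$ is nonnegative on the triangle and has integral zero. Every mixture in the fiber is therefore supported on the edge and the point $(a,\eta)$. The integral of $y$ determines the weight of that point. The remaining mass has the moments of a measure of index $K-1$ on the edge, so it is determined as well.

Let $K=2$. One mixture has spikes at $(0,0)$ and $(2/3,0)$. Move the first to $(0,\eta)$. The square of an affine function confines the fiber to the line through the two spikes. The polynomial $xy$ then confines it to the spikes themselves, and the mean determines their weights. The other mixture is the mirror image of this one.

The statement about sample size follows from (1) and $h^2\le\delta$. ∎

### 3.2 Proof of Theorem 1.4(c): a chain of square roots

Put $D=n-2$. We use affine coordinates $(x,y)\in\mathbb R\times\mathbb R^D$ on $\Delta_n$, defined by $p_1=x/2$ and $p_{j+1}=(y_j+1)/(2K)$ for $1\le j\le D$.

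Let $Y=\{0,\dots,4\ell-1\}^D$, ordered coordinatewise. For $\beta\in Y$ write $|\beta|=\sum_j\beta_j$, and call the set $y=\beta$ *line $\beta$*. Since $4\ell D\le K/2$, the point $(x,\beta)$ lies in $\Delta_n$ for $0\le x\le1$, and in its interior when $x>0$.

We group the lines into blocks by the following lemma, proved in Appendix B.

**Lemma 3.1.** *The grid $Y$ can be partitioned into boxes $S_1,\dots,S_r$, with $r\ge\ell^D/2^{D-1}$, so that:*

1. *each box is a product of integer intervals whose left ends and cardinalities are multiples of $4$;*
2. *each union $Y_i=S_1\cup\dots\cup S_i$ is closed downward;*
3. *for $i<r$, some ray $\{\alpha_i+t\mathbf e_j:t\ge0\}$ from the least point $\alpha_i$ of $S_i$ meets $S_{i+1}$.*

For three faces, the blocks are simply consecutive groups of four parallel lines.

**The mixture.** Set $Y_0=\emptyset$, $b=K\bmod2$ and $d_i=K-|\alpha_i|$. The number $d_i-b$ is even and positive. Choose disjoint closed intervals $J_1,\dots,J_r\subset(0,1)$ of positive length. Let $\rho_i$ be monic of degree $(d_i-b)/2$, with distinct roots in $J_i$, and put
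$$R_i(x)=x^b\rho_i(x)^2 .$$
Thus $\deg R_i=d_i$. The mixture $\theta$ is uniform on the points $(a,\beta)$ with $\beta\in S_i$ and $R_i(a)=0$, for $1\le i\le r$.

We write $\binom y\alpha=\prod_j\binom{y_j}{\alpha_j}$. This polynomial has degree $|\alpha|$. At a point $\beta\in Y$ it is positive if $\beta\ge\alpha$ and zero otherwise.

**Lemma 3.2.** *The mixture $\theta$ is identifiable.*

*Proof.* Let $\theta'\in[\theta]$. The polynomials $\prod_{t=0}^{4\ell-1}(y_j-t)^2$ have degree $8\ell\le K$. They confine $\theta'$ to the lines of $Y$.

We argue by downward induction on $i$. Suppose that $\theta'=\theta$ on the lines outside $Y_i$. The polynomial $\binom y{\alpha_i}R_i(x)$ has degree $K$ and vanishes on the lines of $Y_{i-1}$. Its integral over the lines of $S_i$ is therefore the same for $\theta'$ as for $\theta$, namely zero. On these lines it is nonnegative, and it vanishes only at the spikes of $\theta$. So there $\theta'$ is supported on those spikes.

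To isolate the weight of one such spike, multiply a Lagrange polynomial for $Y$ by a Lagrange polynomial for the distinct roots of $R_i$. Each factor has degree at most $K/2$. Hence $\theta'=\theta$ on the lines of $S_i$. ∎

The next lemma couples consecutive blocks. It is a relation of Cayley–Bacharach type. (Dependencies on grids have been used to bound the number of spikes needed to represent given moments [7].)

**Lemma 3.3.** *Let $i<r$ and $\deg P\le K$. Suppose that $P(\cdot,\beta)$ is zero for $\beta\in Y_{i-1}$, divisible by $R_i$ for $\beta\in S_i$, and divisible by $R_{i+1}$ for $\beta\in S_{i+1}$. Then $P(\cdot,\beta)=0$ for all $\beta\in S_i$.*

*Proof.* Newton's expansion in $y$ reads
$$P(x,y)=\sum_\gamma\binom y\gamma P_\gamma(x),\qquad P_\gamma(x)=\sum_{\beta\le\gamma}(-1)^{|\gamma-\beta|}\binom\gamma\beta P(x,\beta), \tag{7}$$
and $\deg P_\gamma\le K-|\gamma|$.

By downward closure, $P_\gamma=0$ for $\gamma\in Y_{i-1}$, and $R_i$ divides $P_\gamma$ for $\gamma\in S_i$. Comparing degrees gives $P_{\alpha_i}=cR_i$ for a constant $c$, and $P_\gamma=0$ for every other $\gamma\in S_i$. Thus
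$$P(x,\beta)=c\binom\beta{\alpha_i}R_i(x)\qquad(\beta\in S_i).$$
We must show that $c=0$.

Let $\gamma=\alpha_i+t\mathbf e_j$ be the last point of $S_{i+1}$ on the ray given by Lemma 3.1. Then $|\gamma|>|\alpha_i|$ and $|\gamma|\ge|\alpha_{i+1}|+3$. Consequently
$$\deg P_\gamma<\min\{d_i,\ d_{i+1}-1\}. \tag{8}$$
Let $L$ be the number of points of $S_i$ on the ray, so $1\le L\le t$. Reduce the second formula in (7) modulo $R_{i+1}$. Every $\beta\le\gamma$ lies in $Y_{i+1}$, and only those in $S_i$ contribute. These are the points $\alpha_i+s\mathbf e_j$ with $0\le s<L$. Hence
$$P_\gamma\equiv c\binom\gamma{\alpha_i}\sum_{s<L}(-1)^{t-s}\binom ts\,R_i=\pm\,c\binom\gamma{\alpha_i}\binom{t-1}{L-1}R_i\pmod{R_{i+1}}.$$
Both binomial factors are nonzero. By (8), it remains to show that the remainder of $R_i$ modulo $R_{i+1}$ has degree exactly $\min\{d_i,d_{i+1}-1\}$.

This is clear if $d_i<d_{i+1}$. Otherwise the remainder is $x^b$ times the Hermite interpolant of $\rho_i^2$ at the roots of $\rho_{i+1}^2$. Put $q=d_{i+1}-b-1$. The coefficient of $x^q$ in the interpolant equals $(\rho_i^2)^{(q)}(\xi)/q!$ for some $\xi\in J_{i+1}$. The polynomial $(\rho_i^2)^{(q)}$ is nonzero, and by Rolle's theorem all its roots lie in $J_i$. So this coefficient is nonzero. ∎

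Let $g(p)$ be the distance from $p$ to the nearest spike of $\theta$. From here on, $c$ and $C$ denote positive constants that depend only on $\theta$, $n$ and $K$.

**Proposition 3.4.** *Let $W$ be sufficiently small. If $\deg P\le K$, $P\ge g/W$ on $\Delta_n$, and $\int P\,d\theta=1$, then $\max_{\Delta_n}P\ge cW^{-2^r}$.*

*Proof.* Let $M_i$ be the larger of $1$ and the maximum of $P$ on $[0,1]\times Y_i$. In particular $M_0=1$. Since $P\ge0$ and $\int P\,d\theta=1$, we have $P\le C$ at every spike.

Consider a spike $(a,\beta)$ with $a>0$ and $\beta\in Y_i$. Norms on polynomials of degree at most $K$ are equivalent, so $|\partial_x^2P(x,\beta)|\le CM_i$ on $[0,1]$. For a small constant $t_0$ and all $|t|\le t_0$,
$$\frac{|t|}{2W}\le P(a+t,\beta)\le C+t\,\partial_xP(a,\beta)+CM_it^2 .$$
Take $|t|=t_0/\sqrt{M_i}$, with sign opposite to that of the derivative. This gives
$$\frac1{2W}+|\partial_xP(a,\beta)|\le C\sqrt{M_i}. \tag{9}$$
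In particular, $M_1\ge cW^{-2}$.

Fix $i<r$, and consider the following linear functionals of $P$:

- the coefficients of $P(\cdot,\beta)$ for $\beta\in Y_{i-1}$, which are bounded by $CM_{i-1}$;
- the values of $P$ at the spikes on the lines of $S_i\cup S_{i+1}$, which are bounded by $C$;
- the values of $\partial_xP$ at those of these spikes that have $x>0$, which by (9) are bounded by $C\sqrt{M_{i+1}}$.

By Lemma 3.3, a polynomial of degree at most $K$ on which all these functionals vanish is zero on the lines of $S_i$. So the coefficients of $P(\cdot,\beta)$ for $\beta\in S_i$ are fixed linear combinations of the functionals. For one constant $C\ge1$ we obtain
$$M_i\le C\big(M_{i-1}+\sqrt{M_{i+1}}\big)\qquad(1\le i<r). \tag{10}$$

Suppose that $M_i\ge2CM_{i-1}$ and $M_i\ge8C^3$. Then (10) gives
$$M_{i+1}\ge M_i^2/(4C^2)\ge2CM_i,$$
so the same two conditions hold for $i+1$. They hold for $i=1$ when $W$ is small. Therefore
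$$\frac{M_r}{4C^2}\ge\Big(\frac{M_1}{4C^2}\Big)^{2^{r-1}},$$
and the proposition follows. ∎

It remains to turn this bound into a mixture that is hard to tell from $\theta$. Fix a small $W$. Suppose that $\eta>0$ has the following property: every $\theta'$ with $\delta(\theta,\theta')\le\eta$ satisfies $\int g\,d\theta'\le W$.

By mixing an arbitrary $\theta'$ with $\theta$, we deduce that $\int g\,d\theta'\le W+(W/\eta)\,\delta(\theta,\theta')$ for all $\theta'$. Write $\delta(\theta,\theta')$ as the maximum of $\langle v,\mathsf{freq}(\theta')-\mathsf{freq}(\theta)\rangle$ over $\|v\|_\infty\le1$. By the minimax theorem, a single $v$ works for all $\theta'$. Writing $\mathsf{freq}(p)$ for the statistics of one die, define
$$P(p)=1+\langle v,\mathsf{freq}(p)-\mathsf{freq}(\theta)\rangle/\eta .$$
This polynomial satisfies the hypotheses of Proposition 3.4, and it is at most $1+2/\eta$. Hence $\eta\le CW^{2^r}$.

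The property therefore fails for $\eta=2CW^{2^r}$. So some $\theta'$ has
$$\delta(\theta,\theta')\le2CW^{2^r}\qquad\text{and}\qquad\mathrm{Tran}(\theta',[\theta])\ge\int g\,d\theta'>W,$$
where we used Lemma 3.2. Every entry of $\mathsf{freq}(\theta)$ is positive, because $\theta$ has interior spikes. Thus $h(\theta,\theta')=O(W^{2^r})$, and (1) gives $m_\theta(W)=\Omega(W^{-2^{r+1}})$. ∎

### 3.3 Proof of Theorem 1.4(a) and (b): counting the stages

Now let $\theta$ be arbitrary. We use facial reduction [2], which for moment problems is the construction of the core variety [1, 8]. Following Sturm [18], we track the error lost at each stage.

Put $V_0=\Delta_n$. Given $V_j$, look for a polynomial $P_{j+1}$ of degree at most $K$ that is nonnegative on $V_j$, is not identically zero there, and has $\int P_{j+1}\,d\theta=0$. If one exists, set $V_{j+1}=\{p\in V_j:P_{j+1}(p)=0\}$.

Each $V_j$ is compact and supports $\theta$. The space of restrictions to $V_j$ of polynomials of degree at most $K$ loses dimension at every stage. The process therefore stops at some $V_J$. The following lemma is proved in Appendix B.

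**Lemma 3.5.** *There are exponents $\lambda_j\ge1$ such that $\mathrm{dist}(p,V_{j+1})^{\lambda_j}\le CP_{j+1}(p)$ on $V_j$, and $\prod_j\lambda_j\le E$. For coins, the polynomials can be chosen so that $\prod_j\lambda_j\le2$.*

For coins, read $E=2$ in what follows. Let $\theta'$ be any mixture, and write $\delta=\delta(\theta,\theta')$. Put $\theta_0=\theta'$. Obtain $\theta_{j+1}$ from $\theta_j$ by moving each die, measurably, to a nearest point of $V_{j+1}$. Let $t_j=\delta+\mathrm{Tran}(\theta',\theta_j)$, and note that $t_j\le3$.

We have
$$\int P_{j+1}\,d\theta_j=\int P_{j+1}\,d(\theta_j-\theta')+\int P_{j+1}\,d(\theta'-\theta)\le Ct_j .$$
Lemma 3.5 and Jensen's inequality give $t_{j+1}\le Ct_j^{1/\lambda_j}$. Hence $t_J\le C\delta^{1/E}$. The quantity $\delta'=\delta(\theta,\theta_J)$ is at most $2Kt_J$.

The vector $f=\mathsf{freq}(\theta)$ lies in the relative interior of the convex hull of $\mathsf{freq}(V_J)$. Otherwise a supporting hyperplane would supply a further stage. So there is a constant $\eta>0$ such that, if $\delta'>0$, some mixture $\nu$ has
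$$\mathsf{freq}(\nu)=f+\frac\eta{\delta'}\big(f-\mathsf{freq}(\theta_J)\big).$$
The mixture $(\eta\theta_J+\delta'\nu)/(\eta+\delta')$ lies in $[\theta]$ and is within $\delta'/\eta$ of $\theta_J$. If $\delta'=0$, then $\theta_J$ itself lies in $[\theta]$. In both cases
$$\mathrm{Tran}(\theta',[\theta])\le C\,\delta(\theta,\theta')^{1/E}.$$

Every source that must be rejected thus has $\delta\ge cW^E$. The test accepts when the empirical frequencies are within $cW^E/2$ of $f$ in $\ell_1$. It succeeds with $O(W^{-2E})$ samples. ∎

## A Proofs from Section 2

**Proof of Lemma 2.3.** Let $\nu'\in[\vartheta']$, and let $g$ range over the $1$-Lipschitz functions on $[0,1]$ with $g(0)=0$. This set of functions and the fiber $[\vartheta]$ are both convex and compact. Kantorovich–Rubinstein duality and the minimax theorem give
$$\mathrm{Tran}(\nu',[\vartheta])=\max_g\Big(\int g\,d\nu'-U_g(\vartheta)\Big)\le\sup_g\big(U_g(\vartheta')-U_g(\vartheta)\big).$$
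Changing $g$ by at most $\epsilon$ changes each $U_g$ by at most $\epsilon$. It therefore suffices to approximate $g$ uniformly, within $\pi/B$, by a $B$-smooth function.

We use Bohman's kernel. Let $\psi(u)=\sqrt2\cos\pi u$ on $[-\frac12,\frac12]$, and let $\psi=0$ elsewhere. By Plancherel's theorem, $|\hat\psi|^2/(2\pi)$ is the density of a random variable $Z$ with $\mathrm EZ^2=\int|\psi'|^2=\pi^2$. Its characteristic function is supported in $[-1,1]$.

Extend $g$ to a bounded $1$-Lipschitz function on $\mathbb R$, and put $g_B(x)=\mathrm E\,g(x+Z/B)$. Then $|g_B-g|\le\pi/B$ and $|g_B'|\le1$. The function $g_B'$ has spectrum in $[-B,B]$, so it is entire of exponential type at most $B$. Bernstein's inequality states that differentiating such a function multiplies its supremum on $\mathbb R$ by at most $B$. Hence $|g_B^{(j)}|\le B^{j-1}$. ∎

## B Proofs from Section 3

**Proof of Lemma 3.1.** We use induction on $D$. For $D=1$, take the $\ell$ consecutive intervals of four points.

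For $D>1$, cut $Y$ along the last coordinate into $\ell$ slabs of thickness four. Subdivide the first, third, fifth, … slabs according to the partition for $D-1$. Keep each remaining slab as a single box. List the boxes slab by slab, in the inherited order within each slab.

The number of boxes grows by a factor of at least $\ell/2$, and properties 1 and 2 are immediate. Property 3 holds by induction for consecutive boxes in one slab. From the last box of a subdivided slab, the ray in direction $\mathbf e_D$ enters the next slab, which is a single box. From the least point of an undivided slab, that ray meets the least point of the next slab, which belongs to that slab's first box. ∎

**Proof of Lemma 3.5.** If $V_j\setminus V_{j+1}$ is finite, then $P_{j+1}$ has a positive minimum on it, and we take $\lambda_j=1$. Call the other stages *large*.

*Coins.* If there is any stage at all, then $\vartheta$ is supported on the zeros of a nonzero polynomial of degree at most $K$ that is nonnegative on $[0,1]$. So $\vartheta$ has index at most $K$. Take its index polynomial as $P_1$. The roots have multiplicity at most two, so $\lambda_0=2$ works. The set $V_1$ is finite, and no later stage is large.

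*The cost of a large stage.* Kurdyka and Spodzieja [12] prove that a real polynomial map $F$ of degree $d$ on $\mathbb R^n$ satisfies
$$|F(u)|\ge c\Big(\frac{\mathrm{dist}(u,F^{-1}(0))}{1+|u|^2}\Big)^{d(6d-3)^{n-1}}$$
for some $c>0$ and all $u$. Write $u^2=(u_1^2,\dots,u_n^2)$, and apply this to
$$F(u)=\big(|u|^2-1,\ P_1(u^2),\ \dots,\ P_{j+1}(u^2)\big),$$
whose degree is at most $2K$.

For $p\in V_j$ and $u=\sqrt p$, we have $|F(u)|=P_{j+1}(p)$. The map $u\mapsto u^2$ is $1$-Lipschitz from the unit sphere to $\Delta_n$, and it carries $F^{-1}(0)$ onto $V_{j+1}$. So we may take $\lambda_j=(12K)^n$.

*The number of large stages.* Identify the complexified affine hull of $\Delta_n$ with $\mathbb C^{n-1}$. We maintain a list of irreducible varieties whose union is the complex zero set of $P_1,\dots,P_j$. Initially the list contains only $\mathbb C^{n-1}$.

At each stage, consider every member $X$ on which $P_{j+1}$ does not vanish identically. Replace it by the irreducible components of $X\cap\{P_{j+1}=0\}$. These have dimension $\dim X-1$, and by Bézout's inequality their degrees sum to at most $K\deg X$. Each member is replaced at most once. By induction, all the members of codimension $q$ that ever appear have total degree at most $K^q$.

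A large stage replaces some member of positive dimension. The number of large stages is therefore at most
$$\sum_{q=0}^{n-2}K^q\le2K^{n-2}.$$
Hence $\prod_j\lambda_j\le(12K)^{2nK^{n-2}}=E$. ∎
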